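# One Product of Two Constraints Can Be Stronger Than Linearly Many Levels of the Lasserre Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laurent, Poljak and Rendl compare two ways of deriving quadratic constraints for a linear (0,1)-program: multiplying the constraints by variables, and multiplying them by one another. We show that semidefinite constraints cannot replace the second operation. We construct systems of O(n) linear inequalities in n binary variables, of polynomial encoding length, for which the Lasserre relaxation of order Ω(n) is feasible. Yet the linear program formed by the products with variables and a single product of two constraints is infeasible. The order is best possible up to a constant factor. For every fixed w, a similar separation holds between products of w and of w+1 constraints.

**AMS subject classifications.** 90C09, 90C22, 03F20

**Key words.** (0,1)-programming, semidefinite relaxations, lift-and-project, products of constraints

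## 1 Introduction

We study two rules for strengthening a system of linear inequalities in binary variables. Rule (2.1) multiplies each inequality by $x_j$ and by $1-x_j$. Rule (2.2) multiplies the inequalities in pairs. Both appear in [LS91].

Laurent, Poljak and Rendl [LPR97, Section 6] combine these rules with the triangle inequalities and the semidefinite constraint coming from the max-cut problem. In their Example 6.9 the two rules give different linear bounds, but for $n\ge 8$ they give the same bound once the semidefinite constraint is added. One may ask whether a sufficiently strong semidefinite constraint always makes pairwise products redundant.

The natural candidate is the hierarchy of Lasserre [La01], which multiplies each constraint by all squares of polynomials of a given degree. Laurent [L03] proved that it refines the Sherali–Adams hierarchy and the iterates of the Lovász–Schrijver operator $N_+$. It also implies the pairwise products at constant order when the constraints have bounded support, as in the stable set relaxations of [GLRS09].

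We show that in general one product can be worth a linear number of levels. Table 1 describes the situation for our systems, which have no (0,1) solution.

| relaxation | size | detects infeasibility |
|---|---|---|
| rule (2.1) and one inequality of rule (2.2) | polynomial | yes |
| rule (2.1), triangle inequalities, semidefinite constraint | polynomial | no |
| Lasserre relaxation of order $cn$ | exponential | no |

Table 1: Three relaxations of the systems of Theorem 2.4

Linear lower bounds are known for $N_+$ [CD01, GT01] and for the Lasserre hierarchy [G01a, G01b, Sb08, AT16]. What is new here is such a bound for a system that one pairwise product refutes. We know of no earlier family of this kind with unbounded Lasserre rank. Our coefficients have polynomially many digits; we do not claim the result for coefficients of polynomial magnitude.

For *real* variables it is well known that products of constraints cannot always be recovered from multiplication by squares; see [JP01], and [BS24] for degree bounds. We transfer this phenomenon to binary variables and linear constraints. Grigoriev's knapsack bound [G01b] shows that, at low order, a sum of $r$ binary variables behaves like a real variable. However, linearizing the product of two such sums term by term takes $r^2$ variables. The main task is to multiply with $O(r)$ variables. We do so by means of two orthogonal subspaces, much as dual codes are used to multiply shared secrets [CDM00].

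Section 2 defines the relaxations and states the results. Section 3 constructs the subspaces, and Section 4 uses them to simulate real multiplication. The theorems are proved in Section 5.

## 2 Relaxations of (0,1)-programs

### 2.1 Linear and semidefinite relaxations

A *system* is a list of inequalities $g_i(x)\ge0$, where the $g_i$ are rational affine functions of $x_1,\dots,x_n$. The list always includes the bounds $0\le x_j\le1$. An equation stands for two opposite inequalities. The *size* of rational data is its binary encoding length.

Polynomials in $x$ are regarded as functions on $\{0,1\}^n$. A solution of a relaxation is a linear functional $L$ on the polynomials that occur in it, with $L(1)=1$. The matrix variable of [LPR97] is $X_{ij}=L(x_ix_j)$, and their constraints (6.7) and (6.8) read

$$L(x_jg_i)\ge0,\qquad L((1-x_j)g_i)\ge0\qquad\text{for all } i,j,\tag{2.1}$$

$$L(g_ig_j)\ge0\qquad\text{for all } i,j.\tag{2.2}$$

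Let $\mathrm{LAS}(r,w)$ denote the relaxation

$$L\Big(p^2\prod_{i\in J}g_i\Big)\ge0\qquad\text{whenever }\deg p\le r\text{ and }0\le|J|\le w.\tag{2.3}$$

Up to a shift of the index, $\mathrm{LAS}(r,1)$ is the Lasserre relaxation of order $r$. A nonnegative function of three binary variables is a square. Hence order 3 already implies (2.1), the triangle inequalities and the semidefinite constraint of [LPR97].

### 2.2 The results

**Theorem 2.4** *There is a constant $c>0$ such that, for all large $n$, some system of $O(n)$ inequalities in $n$ variables, of size polynomial in $n$, has the following properties.*

*(i) The constraints (2.1), together with one constraint of type (2.2), are infeasible.*

*(ii) $\mathrm{LAS}(\lfloor cn\rfloor,1)$ is feasible.*

**Corollary 2.5** *For these systems, $N_+$ needs $\Omega(n)$ iterations to reach the empty set. Every sum-of-squares refutation that does not multiply constraints together has $2^{\Omega(n)}$ monomials.*

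**Proof.** The first assertion follows from (ii) and the comparison in [L03]. By [AH19], a sum-of-squares refutation with $s$ monomials of a linear system in $n$ binary variables yields one of degree $O(\sqrt{n\log s}+1)$. This gives the second. □

**Theorem 2.6** *For every fixed $w\ge1$ there is $c_w>0$ with the following property. For all large $n$ there is a system of $O(n)$ inequalities in $n$ variables, of polynomial size, for which $\mathrm{LAS}(5w,w+1)$ is infeasible and $\mathrm{LAS}(\lfloor c_wn\rfloor,w)$ is feasible.*

**Remark 2.7** Linear order is best possible. Taking for $p$ the indicator functions of points shows that $\mathrm{LAS}(n,1)$ detects every infeasible system.

Similarly, suppose that $g_i$ involves only $r$ variables. Then $\mathrm{LAS}(r,1)$ gives the value 0 to the indicator of each assignment of these variables that violates $g_i$. Expanding $g_i$ in indicators then gives $L(g_ig_j)\ge0$. So both factors in Theorem 2.4 (i) must involve $\Omega(n)$ variables. □

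## 3 Two orthogonal subspaces

Let $|\xi|$ denote the number of nonzero entries of a vector or matrix $\xi$. For a matrix $B$, let $\|\xi\|_B$ be the minimum of $|\xi'|$ over $\xi'\in\xi+\operatorname{im}B$.

**Proposition 3.1** *There is a constant $\Delta$ and an increasing sequence of integers $m$, with bounded ratios of consecutive terms, for which the following holds. There are integer matrices $A,B$ with $m$ rows, with uniformly bounded entries and at most $\Delta^2$ nonzero entries per row, such that:*

*(i) $A^tB=0$, and $A$ and $B$ together have fewer than $m$ columns.*

*(ii) If $\xi\in\mathbb Q^m$ and $\|\xi\|_B\le m/\Delta^4$, then $\|\xi\|_B\le2\Delta^3|A^t\xi|$. The same holds with $A$ and $B$ exchanged.*

The construction is that of the quantum Tanner codes of Leverrier and Zémor [LZ22], which builds on [DELLM22, PK22]. Over $\mathbb F_2$, property (ii) is due, with other constants, to Hopkins and Lin [HL22], who also used it for sum-of-squares lower bounds. We need it over $\mathbb Q$, so we give a proof. The counting in Section 3.2 follows [DHLV23, LZ23]. Finite field versions of Lemma 3.2, with better parameters, are in [KP22, DHLV23].

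### 3.1 The local spaces

Set $\kappa:=\Delta^{-1/10}$, and let $C,C'$ be subspaces of $\mathbb Q^\Delta$. A *decomposition* of a $\Delta\times\Delta$ matrix $x$ is an expression $x=x'+x''$ in which the columns of $x'$ lie in $C$ and the rows of $x''$ lie in $C'$. Its *length* is the number of nonzero columns of $x'$ plus the number of nonzero rows of $x''$.

The pair $(C,C')$ is *robust* if every nonzero vector of $C$ or $C'$ has at least $\kappa\Delta$ nonzero entries, and every decomposable $x$ has a decomposition of length at most $|x|/(\kappa\Delta)$.

**Lemma 3.2** *For all large $\Delta$ there are subspaces $C_1,C_2$, of dimensions $\lfloor\Delta/3\rfloor$ and $\Delta-\lfloor\Delta/3\rfloor$, such that $(C_1,C_2)$ and $(C_1^\perp,C_2^\perp)$ are robust.*

**Proof.** Fix two codimensions, both at least $\Delta/4$. We show that all pairs $(C,C')$ in a nonempty Zariski open set are robust. This suffices, because Grassmannians are irreducible with dense rational points, and $C\mapsto C^\perp$ is an isomorphism.

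Write $C=\ker H$ and $C'=\ker H'$, where $H,H'$ have columns $h_i,h'_j$. We require both families of columns to be in general position. This gives the condition on nonzero vectors.

Let $I$ be a set of rows and $J$ a set of columns, with $|I|,|J|\le\Delta/8$. Let $M$ be a set of positions outside these rows and columns, with at most $16\kappa\Delta$ positions in each row and column. Bars denote images modulo the span of $(h_i)_{i\in I}$ or of $(h'_j)_{j\in J}$. For each such triple we require that

$$\text{the tensors }\bar h_i\otimes\bar h'_j,\ (i,j)\in M,\text{ are linearly independent.}\tag{3.3}$$

Together with the independence of $(h_i)_{i\in I}$ and of $(h'_j)_{j\in J}$, this is an open condition, invariant under row operations. So it is enough to satisfy it for each triple separately.

Partition the rows at random into $\lfloor\Delta/160\rfloor$ groups of nearly equal cardinality, which is at most 200. The probability that some column of $M$ meets some group more than 20 times is $O(\Delta^2\kappa^{21})=o(1)$. Fix a partition for which this does not happen.

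Let the $h_i$, $i\in I$, be distinct unit vectors. Give each group 20 further coordinates of its own, and put its remaining vectors $h_i$ in general position there. Take $H'$ in general position. A linear relation among the tensors then splits into one relation for each group. Within a group at most $3200\kappa\Delta\le\Delta/8$ columns occur, so their vectors $\bar h'_j$ are independent and the relation splits further by columns. Each remaining relation involves at most 20 vectors of one group, and is therefore trivial. Thus (3.3) can be satisfied.

Now let $H,H'$ satisfy all the requirements, and let $x$ be decomposable, so that $\sum x_{ij}h_i\otimes h'_j=0$. We may assume $|x|<2\kappa\Delta^2$, since every decomposition has length at most $2\Delta$. Repeatedly delete a row or column with more than $16\kappa\Delta$ remaining nonzero entries. The deleted sets $I,J$ satisfy
$$|I|+|J|\le |x|/(16\kappa\Delta)\le\Delta/8 .$$
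By (3.3), all remaining entries are zero.

Reducing only the first tensor factor gives $\sum_{i\notin I}x_{ij}\bar h_i=0$ for each $j\in J$. So column $j$ agrees outside $I$ with a vector of $C$. Let $x'$ have these vectors as its columns in $J$, and be zero elsewhere. Then $x''=x-x'$ is supported on the rows in $I$, and $\sum x''_{ij}h_i\otimes h'_j=0$. Since $(h_i)_{i\in I}$ is independent, the rows of $x''$ lie in $C'$. This decomposition has length at most $|I|+|J|$. □

### 3.2 Proof of Proposition 3.1

Fix a large prime $p\equiv1\pmod 4$ and set $\Delta:=p+1$. By [LPS88], for every large prime $q\equiv1\pmod{4p}$, the group $G=PSL_2(q)$ has a symmetric set $\Sigma$ of $\Delta$ generators whose Cayley graph has all nontrivial eigenvalues at most $2\sqrt p$ in absolute value. For $P,P'\subseteq G$ of cardinality at most $|G|/\sqrt\Delta$, the expander mixing lemma gives

$$\#\{(g,\sigma)\in P\times\Sigma:\ \sigma g\in P'\}\le2\sqrt\Delta\,(|P|+|P'|).\tag{3.4}$$

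The same holds with $g\sigma$ in place of $\sigma g$. Set $m:=|G|\Delta^2$. Consecutive values of $m$ have bounded ratio, by the prime number theorem for progressions.

The $m$ coordinates are the *squares* $(g,\sigma,\tau)\in G\times\Sigma\times\Sigma$. Such a square has the four *vertices*
$$(g,00),\quad(\sigma g,10),\quad(g\tau,01),\quad(\sigma g\tau,11),$$
whose second components are their *types*. The squares at a vertex form a $\Delta\times\Delta$ array indexed by $(\sigma,\tau)$. We call the rows and columns of these arrays *lines*.

Each line belongs to two vertices, its *ends*. Rows join types 00 and 10, or 01 and 11. Columns join types 00 and 01, or 10 and 11. Every square lies on four lines, which form two opposite pairs.

The columns of $B$ are obtained by placing a fixed integer basis of $C_1\otimes C_2$ in the array of each vertex of type 00 or 11. The columns of $A$ are obtained in the same way from $C_1^\perp\otimes C_2^\perp$ at the vertices of type 01 or 10. Two arrays, one of each kind, are disjoint or share exactly one line. Hence $A^tB=0$. The total number of columns is $4|G|\dim C_1\dim C_2<m$. The bounds on the entries and the rows are immediate. This proves (i).

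We prove the first half of (ii); the second is symmetric. We may assume $|\xi|=\|\xi\|_B$.

A *labeling* $z$ puts a vector of $C_1$ on each column and a vector of $C_2$ on each row. Let $\partial z\in\mathbb Q^m$ be the sum of all labels. Let $\xi(z)$ be the sum of the labels on lines with an end of type 01. A *move* at a vertex takes a matrix in $C_1\otimes C_2$, adds its columns to the column labels there, and subtracts its rows from the row labels. Moves preserve $\partial z$, and they preserve $\xi(z)$ modulo $\operatorname{im}B$.

Let $T$ be the set of vertices of type 01 or 10 at which the array of $\xi$ is not decomposable, that is, not orthogonal to $C_1^\perp\otimes C_2^\perp$. Then $|T|\le|A^t\xi|$. Define $z$ by decomposing $\xi$ at the other vertices of type 01, and $-\xi$ at the other vertices of type 10. Use zero labels at $T$ and at zero arrays. Then

$$|\partial z|\le\Delta^2|T|,\qquad|\xi-\xi(z)|\le\Delta^2|T|.\tag{3.5}$$

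Now apply moves so as to minimize the cardinality of the set $E$ of lines with nonzero label. We have $|E|\le4\Delta|\xi|\le|G|/\sqrt\Delta$. It suffices to prove $|E|\le|\partial z|$, since (3.5) then gives
$$\|\xi\|_B\le\Delta^2|T|+\Delta|E|\le2\Delta^3|T|.$$

For $e\in E$, let $b(e)$ count the squares on $e$ at which $\partial z\ne0$ or the line opposite to $e$ is in $E$. For each fixed row index or column index, opposite lines are related by the Cayley graph. So (3.4) gives
$$\sum_{e\in E}b(e)\le4|\partial z|+4\sqrt\Delta\,|E|.$$

Let $\deg v$ be the number of lines of $E$ at $v$, and call $v$ *heavy* if $\deg v>\kappa\Delta/4$. There are at most $8|E|/(\kappa\Delta)$ heavy vertices. Let $E_j$ consist of the lines of $E$ with exactly $j$ heavy ends. Applying (3.4) to the four kinds of lines gives
$$|E_2|\le32|E|/(\kappa\sqrt\Delta).$$

The label of a line $e\in E_0$ is nonzero on at least $\kappa\Delta$ squares. At most $\kappa\Delta/2$ of them lie on another line of $E$ through an end of $e$. Hence $b(e)\ge\kappa\Delta/2$.

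At a vertex $v$, let $x_v$ be the sum of the labels of its lines. Two decompositions of $x_v$ differ by a move, so minimality and robustness give $|x_v|\ge\kappa\Delta\deg v$. A square where $x_v\ne0$ lies on some $e=vv'\in E$. Either it is counted by $b(e)$, or it lies on a second line of $E$ through $v'$. Therefore
$$\kappa\Delta\deg v\le\sum_{e=vv'\in E}\big(b(e)+\min(\deg v',\Delta)\big).$$
Sum this over the heavy vertices, and add the bound for $E_0$. We obtain
$$\tfrac12\kappa\Delta|E|\le2\sum_{e\in E}b(e)+2\Delta|E_2|\le8|\partial z|+72\Delta^{0.6}|E|.$$
As $\kappa\Delta=\Delta^{0.9}$, this implies $|E|\le|\partial z|$ for large $\Delta$. □

## 4 Simulating real variables

Fix $A,B$ as in Proposition 3.1. By (i), there is $\lambda\in\ker B^t\setminus\operatorname{im}A$. Hence there is $\mu\in\ker A^t$ with $\lambda^t\mu=1$. We choose both rational and of polynomial size. Define the real subspaces
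$$U:=\operatorname{im}A+\mathbb R\lambda,\qquad V:=\operatorname{im}B+\mathbb R\mu .$$
Expanding the inner product gives

$$a^tb=(\mu^ta)(\lambda^tb)\qquad\text{for }a\in U,\ b\in V.\tag{4.1}$$

So on $U\times V$ a product of two linear forms equals a sum of only $m$ monomials.

### 4.1 One real parameter

Let $D$ be a constant integer that exceeds every absolute row sum of $A$ and $B$. Let $\mathcal P_j$ be the span of the functions of $a\in\{-D,\dots,D\}^m$ that depend on at most $j$ coordinates.

**Proposition 4.2** *For large $m$ there are an integer $r_0=\Omega(m)$, a rational $\eta>0$ of polynomial size, and linear functionals $\Lambda_s$ on $\mathcal P_{2r_0}$, for $s\in[\eta,3\eta]$, such that:*

*(i) $\Lambda_s(1)=1$, and $\Lambda_s(p^2)\ge0$ for $p\in\mathcal P_{r_0}$.*

*(ii) $\Lambda_s\big(p\cdot\xi^t(a-s\lambda)\big)=0$ for $\xi\in\ker A^t$ and $p\in\mathcal P_{2r_0-1}$.*

*(iii) For fixed $p$, the value $\Lambda_s(p)$ is a polynomial in $s$ of degree at most $m$.*

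*With the same $r_0$ and $\eta$, there are such functionals $\Lambda'_s$ for $B,\mu$ in place of $A,\lambda$.*

**Proof.** We apply the construction of Grigoriev [G01a] and Schoenebeck [Sb08] to the congruences $Af\equiv s\lambda\pmod1$, whose unknowns $f_j$ lie on the circle. The vector $a$ will record the integers $s\lambda_i-(Af)_i$.

Set $\ell:=\lfloor m/(4\Delta^7)\rfloor$. Call $\xi\in\mathbb Q^m$ *short* if $\|\xi\|_B\le m/(2\Delta^4)$ and $|A^t\xi|\le\ell$. Proposition 3.1 (ii) has two consequences for short vectors $\xi,\xi'$:

- If $|A^t(\xi\pm\xi')|\le\ell$, then $\xi\pm\xi'$ is short.
- If $A^t\xi=A^t\xi'$, then $\xi-\xi'\in\operatorname{im}B$, and so $\lambda^t\xi=\lambda^t\xi'$.

We may therefore define
$$\Gamma:=\{A^t\xi:\ \xi\in\mathbb Z^m\text{ short}\},\qquad\theta(A^t\xi):=\lambda^t\xi .$$
If $u,u'\in\Gamma$ and $|u\pm u'|\le\ell$, then $u\pm u'\in\Gamma$ and $\theta(u\pm u')=\theta(u)\pm\theta(u')$. Row $i$ of $A$ lies in $\Gamma$ and has $\theta$-value $\lambda_i$.

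Let $I$ be a set of at most $\ell$ column indices. Then $\Gamma_I:=\Gamma\cap\mathbb Z^I$ is a lattice, and $\theta$ extends from $\Gamma_I$ to a real linear function. Hence

$$\{f\in(\mathbb R/\mathbb Z)^I:\ u^tf\equiv s\theta(u)\ \text{ for all }u\in\Gamma_I\}\tag{4.3}$$

is a nonempty coset of a closed subgroup. Let $\pi_{s,I}$ be its uniform probability measure. The character $\chi_u(f)=e^{2\pi i u^tf}$ has mean $e^{2\pi i s\theta(u)}$ if $u\in\Gamma_I$, and mean 0 otherwise. Thus the measures $\pi_{s,I}$ have consistent marginals. They define a linear functional $\Lambda_s$ on sums of bounded Borel functions of at most $\ell$ coordinates of $f$.

On integer vectors with at most $\ell/2$ nonzero entries, $u-u'\in\Gamma$ is an equivalence relation. Choose a representative $u_K$ of each class $K$. For a finite sum over such vectors,
$$\Lambda_s\Big(\Big|\sum_u c_u\chi_u\Big|^2\Big)=\sum_K\Big|\sum_{u\in K}c_u\,e^{2\pi i s\theta(u-u_K)}\Big|^2\ge0 .$$
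Trigonometric polynomials are dense in each $L^2(\pi_{s,I})$. Hence $\Lambda_s(p^2)\ge0$ for every sum $p$ of real bounded Borel functions of at most $\ell/2$ coordinates.

Identify the circle with $[0,1)$ and substitute $a_i:=\lfloor s\lambda_i-(Af)_i\rfloor$. We shall take $\eta$ so small that $3\eta\max_i|\lambda_i|\le1$. Then $a_i\in\{-D,\dots,D\}$. Each $a_i$ depends on at most $\Delta^2$ coordinates of $f$, so (i) holds with $r_0:=\lfloor\ell/(2\Delta^2)\rfloor$.

If $I$ contains the support of row $i$, then $s\lambda_i-(Af)_i$ is already an integer on (4.3). Therefore
$$\Lambda_s\big(p\,(a_i-s\lambda_i)\big)=-\sum_jA_{ij}\Lambda_s(pf_j).$$
Multiplying by $\xi_i$ and summing gives (ii).

For (iii), we first bound the size of $\Gamma_I$. The short vectors $\xi$ with $A^t\xi$ supported in $I$ form a rational subspace. It is spanned by the columns of $B$ and by the solutions of the systems
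$$\xi_i=0\ \ (i\notin S),\qquad (A^t\xi)_j=0\ \ (j\notin I),$$
where $|S|\le m/(2\Delta^4)$. So it has a basis of polynomial size. By the standard bounds for Hermite normal forms [Sch86, Chapter 5], the lattice $\Gamma_I$ has a basis $u_1,\dots,u_\rho$ such that the $u_j$ and the $\theta(u_j)$ have polynomial size, uniformly in $I$.

The set (4.3) is the disjoint union of the slices
$$\{f\in[0,1)^I:\ u_j^tf=s\theta(u_j)-z_j\ \ (j=1,\dots,\rho)\},\qquad z\in\mathbb Z^\rho .$$
For $0<s\le1$, only vectors $z$ of polynomial size occur. If $I$ contains the support of row $i$, then on each slice $a_i$ is a constant that depends on $z$ but not on $s$. The measure $\pi_{s,I}$ is $(|I|-\rho)$-dimensional volume, times a factor independent of $s$. It remains to show that the volume of each slice is a polynomial in $s$.

Consider the corresponding slice of the closed cube. Each coordinate of each of its basic solutions is an affine function of $s$, with coefficients of polynomial size. Its position relative to 0 and 1 can change only at a rational value of $s$ of polynomial size. Choose $\eta$ of polynomial size so that no such value lies in $(0,3\eta]$, for any $I$ and $z$ and for either of $A,B$.

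On $[\eta,3\eta]$, each closed slice then has constant combinatorial type, and its vertices are affine in $s$. Its barycentric subdivision shows that its volume is a polynomial of degree at most $|I|\le m$. The half-open slice has the same volume, unless the closed slice lies in a facet $f_j=1$, in which case it is empty. This alternative does not depend on $s$. □

### 4.2 The product of two parameters

For each $i\le m$ take a *block* of binary variables $x_{i\alpha\beta}$, where $\alpha,\beta\in\{-D,\dots,D\}$. Define the linear forms
$$a_i:=\sum_{\alpha,\beta}\alpha\,x_{i\alpha\beta},\qquad b_i:=\sum_{\alpha,\beta}\beta\,x_{i\alpha\beta},\qquad Z:=\sum_{i,\alpha,\beta}\alpha\beta\,x_{i\alpha\beta}.$$
The system $\mathcal M$ consists of the bounds, the equations $\sum_{\alpha,\beta}x_{i\alpha\beta}=1$, and at most $2m$ equations expressing $a\in U$ and $b\in V$. It has $O(m)$ variables and constraints, and polynomial size. Set
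$$Y:=\frac{\mu^ta}{\eta}-2,\qquad Y':=\frac{\lambda^tb}{\eta}-2,\qquad W:=\frac Z{\eta^2}-\frac{2(\mu^ta+\lambda^tb)}\eta+4 .$$
We identify an equation $e=0$ with the affine function $e$. A *cross monomial* is a product of two distinct variables of one block.

**Proposition 4.4** *(i) $YY'-W$ is a linear combination of cross monomials and of products of equations of $\mathcal M$ with affine functions.*

*(ii) For $y,y'\in[-1,1]$ there is a functional $L_{y,y'}$ on the polynomials of degree at most $2r_0$, with $L_{y,y'}(1)=1$, such that*
$$L_{y,y'}(p^2)\ge0\quad(\deg p\le r_0),\qquad L_{y,y'}(pe)=0\quad(\deg p\le2r_0-2).$$
*Here $e$ is any equation of $\mathcal M$, or one of $Y-y$, $Y'-y'$, $W-yy'$. The functional is a polynomial of degree at most $m$ in each of $y,y'$.*

**Proof.** We have
$$\eta^2(YY'-W)=\big((\mu^ta)(\lambda^tb)-a^tb\big)+\big(a^tb-Z\big).$$
By (4.1), the first term is a quadratic form that vanishes on $U\times V$. It is therefore a combination, with linear coefficients, of the equations of this subspace. The second term contains only cross monomials. This proves (i).

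For (ii), let $x_{i\alpha\beta}$ be the indicator of the event $(a_i,b_i)=(\alpha,\beta)$. This maps polynomials of degree $j$ into $\mathcal P_j\otimes\mathcal P_j$. Set
$$L_{y,y'}:=\Lambda_{\eta(2+y)}\otimes\Lambda'_{\eta(2+y')}.$$
A tensor product of positive semidefinite forms is positive semidefinite. The block equations and the cross monomials vanish identically under the substitution. Proposition 4.2 (ii) handles the other equations, as well as $Y-y$ and $Y'-y'$, even for $\deg p\le 2r_0-1$. The assertion for $W-yy'$ then follows from (i) and the identity
$$YY'-yy'=(Y-y)Y'+y(Y'-y').$$
The last assertion is Proposition 4.2 (iii). □

## 5 Products of constraints versus semidefinite constraints

### 5.1 A system in real variables

Fix $w\ge1$ and set $k:=2w$. For $\delta>0$ consider the infeasible system
$$f_i(y):=y_i\ge0\quad(i=1,\dots,k),\qquad f_0(y):=-\delta-y_1\cdots y_k\ge0 .$$
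Write $f_J:=\prod_{i\in J}f_i$. The next lemma is a quantitative form of the argument by parity of exponents that underlies examples such as those of [JP01].

**Lemma 5.1** *For every $R\ge1$ there are a rational $\delta>0$ of size $O(R^2)$ and a probability measure $\nu$ on $[-1,1]^k$ such that*
$$\int\phi f_J\,d\nu\ge0$$
*whenever $|J|\le w$ and $\phi$ is a polynomial of degree at most $R$ in each variable that is nonnegative on $[-1,1]^k$.*

**Proof.** Set $N:=R+2$, and let $K$ be a large integer. For $d\in\{0,\dots,N\}^k$ set
$$\rho_d:=\big(K^{2(d_i-N)}\big)_{i=1}^k,\qquad\omega_d:=K^{-\sum d_i^2}.$$
In multi-index notation,

$$\omega_d\,\rho_d^{\,e}=K^{-\sum(d_i-e_i)^2}\,\omega_e\,\rho_e^{\,e}.\tag{5.2}$$

Let $Q_d$ be the box given by $\rho_{d,i}/2\le|y_i|\le\rho_{d,i}$ and the following signs. If $d$ has at most $w$ odd entries, all coordinates are positive. Otherwise exactly one coordinate is negative, at a position where $d_i$ is odd. Let $\nu$ be the sum of the uniform probability measures on the $Q_d$ with weights $\omega_d$; we normalize it at the end. Set $\delta:=\frac12(K^{-2N}/2)^k$.

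Given $J$, let $u$ be the exponent vector of the leading monomial of $f_J$. On every box, $|f_J|\le2\rho_d^u$. If $0\notin J$, the odd entries of $u$ are those in $J$, and there are at most $w$ of them. If $0\in J$, they are those outside $J$, and there are at least $w+1$. In both cases our choice of signs gives
$$f_J\ge2^{-2k-1}\rho_d^u\quad\text{on }Q_d,\qquad\text{if }d\equiv u\pmod 2 .$$

Write $\phi=\sum c_ey^e$, and call $e$ even if all its entries are even. There is an integer $M=2^{O(R)}$, independent of $K$, $d$ and $\phi$, such that the average $\bar\phi_d$ of $\phi$ on $Q_d$ satisfies
$$M^{-1}\max_e|c_e|\rho_d^e\ \le\ \bar\phi_d\ \le\ M\max_{e\text{ even}}|c_e|\rho_d^e .$$
For the left inequality, rescale $Q_d$ to $[1/2,1]^k$ and expand in Legendre polynomials. This bounds all coefficients by $2^{O(R)}$ times the average of $|\phi|=\phi$. For the right inequality, bound $\phi(y)$ by the sum of its values over all sign changes of $y$. In that sum only the even exponents remain.

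Let $\Theta$ be the maximum of $|c_e|\,\omega_{e+u}\,\rho_{e+u}^{\,e+u}$ over even $e$, attained at $e^*$. The box with $d=e^*+u$ contributes at least $2^{-2k-1}\Theta/M$ to the integral. The other boxes with $d\equiv u\pmod 2$ contribute nonnegative amounts. For each remaining box, $d\ne e+u$ for all even $e$, so by (5.2) it contributes at least $-2M\Theta/K$. It thus suffices to take $K:=2^{2k+2}M^2(N+1)^k$. Then $\delta$ has size $O(R^2)$. □

### 5.2 Proof of Theorems 2.4 and 2.6

Take $k-1$ disjoint copies of $\mathcal M$, with forms $Y_j,Y'_j,W_j$. Join them by the equations $Y_{j+1}=W_j$ for $1\le j\le k-2$. Take $\delta$ and $\nu$ from Lemma 5.1 with $R:=km$, and add the inequalities

$$F_1:=Y_1\ge0,\qquad F_{j+1}:=Y'_j\ge0\ \ (1\le j<k),\qquad F_0:=-\delta-W_{k-1}\ge0 .\tag{5.3}$$

This system has $O(m)$ variables and constraints, and polynomial size. Since consecutive values of $m$ have bounded ratio, adding variables fixed to 0 gives every large $n$, with $m=\Omega(n)$.

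We first show that $\mathrm{LAS}(r_0-w,w)$ is feasible. For $y\in[-1,1]^k$, let $L_y$ be the tensor product of the functionals of Proposition 4.4, where copy $j$ has the parameters $(y_1\cdots y_j,\ y_{j+1})$. Then $L_y$ is nonnegative on squares of polynomials of degree at most $r_0$. It annihilates the product of any polynomial of degree at most $2r_0-2$ with an equation or with one of the forms $F_i-f_i(y)$. Set
$$L:=\int L_y\,d\nu(y).$$

Consider a product as in (2.3). If one of its factors comes from an equation, its value is 0. A factor $x_j$ or $1-x_j$ equals its own square and can be absorbed into $p$. What remains has the form $q^2\prod_{i\in J}F_i$, with $\deg q\le r_0$ and $|J|\le w$. Its value is
$$\int L_y(q^2)\,f_J(y)\,d\nu(y).$$
The function $y\mapsto L_y(q^2)$ is a polynomial of degree at most $km$ in each variable, and it is nonnegative on $[-1,1]^k$. By Lemma 5.1, the integral is nonnegative. This proves the feasibility assertions of both theorems.

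Next let $w=1$, so that there is just one copy of $\mathcal M$. Suppose that $L$ satisfies (2.1). Then $L$ annihilates every product of an equation with an affine function, and it is nonnegative on cross monomials. Multiplying a block equation by a variable of that block shows that $L$ vanishes on cross monomials. By Proposition 4.4 (i) and $L(F_0)\ge0$,
$$L(F_1F_2)=L(W_1)\le-\delta<0 .$$
This contradicts the single constraint $L(F_1F_2)\ge0$, and Theorem 2.4 is proved.

Finally let $w$ be arbitrary, and suppose that $L$ satisfies $\mathrm{LAS}(5w,w+1)$. Every polynomial is a difference of two squares of polynomials of no larger degree. So $L$ annihilates the products of equations with polynomials of degree at most $5w$. The same holds for cross monomials, by the preceding argument and the Cauchy–Schwarz inequality.

Set $P:=F_1\cdots F_w$ and $P':=F_{w+1}\cdots F_k$. Applying Proposition 4.4 (i) to the successive copies writes $W_{k-1}-PP'$ as a combination of equations and cross monomials, with coefficients of degree at most $k-1$. Hence, for $\deg q\le w$,
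$$L(q^2PF_0)+L\big((qP)^2P'\big)+\delta\,L(q^2P)=0 .$$
All three terms are nonnegative by (2.3), so $L(q^2P)=0$. Taking $q=P'+1$ and $q=P'-1$ and subtracting gives $L(PP')=0$. Thus $L(F_0)=-\delta<0$, a contradiction. This proves Theorem 2.6. □
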